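# The Price of Unverifiable Features in Private Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study high dimensional sparse linear regression when the data must be bought from privacy-conscious agents who can misreport their features as well as their responses. Suppose there are $n$ agents with $d$ binary features, the sparsity is fixed, and a privacy cost is at most $\kappa$. We show that the least budget of an accurate, $R$-round, $(\varepsilon,\delta)$-jointly differentially private mechanism is
$$\widetilde\Theta\Big(\frac{\kappa}{\varepsilon}\Big(\frac{d}{n\varepsilon}+d^{1/(2-2^{1-R})}\Big)\Big).$$
With verified features, $\widetilde O(\kappa/\varepsilon)$ suffices. In particular: (1) without verification, no number of rounds avoids a polynomial dependence on $d$; (2) in a large population, successive rounds lower the exponent of $d$ through $1,\frac23,\frac47,\dots$ towards $\frac12$; (3) under the cubic privacy costs of earlier work, the optimal budget is $\widetilde\Theta(d/n^2)$. The lower bound holds for all report formats, beliefs and equilibria. The upper bound is attained in an exact equilibrium. For $R\ge2$ it assumes that the agents' beliefs about each other treat the features alike.

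## 1 Introduction

Regression studies in medicine and the social sciences often rest on questionnaires. The respondents care about their privacy, and their answers are hard to check. The analyst must therefore protect each report, and must also pay enough to make accurate reporting worthwhile.

Cummings, Ioannidis and Ligett [2] combined differential privacy with peer prediction to do this for linear regression. Qiu, Liu and Wang [3] treated generalized linear models. Zhu, Manseur, Ding, Liu, Xu and Wang [1] reached the high dimensional sparse case, with a vanishing budget and guarantees that depend only logarithmically on the dimension.

These works share two restrictions. The analyst can verify the features, so an agent can lie about only one of her $d+1$ numbers. The data are also collected in a single round, and [1] leaves open whether this constraint can be removed. We ask:

*How much must an analyst pay to learn a sparse linear model when nothing can be verified, and how much can interaction save?*

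We answer both parts up to logarithmic factors. Write $\gamma_R=1/(2-2^{1-R})$.

1. Every accurate $R$-round private mechanism has budget $\widetilde\Omega\big(\frac\kappa\varepsilon(\frac d{n\varepsilon}+d^{\gamma_R})\big)$. This holds even if it asks for forecasts or preferences instead of data, and even if it does not try to be truthful.
2. A mechanism with this budget recovers the parameter exactly with high probability, whatever the agents' cost functions are. It is individually rational and has an exact equilibrium in which almost all answers are true.
3. If costs scale as $\varepsilon^3$, as in [1], and the analyst chooses $\varepsilon$, the optimal budget is $\widetilde\Theta(d/n^2)$. If they scale as $\varepsilon^2$, as in [2], it is $\widetilde\Theta(d/n)$, so a vanishing budget is impossible once $d$ exceeds $n$ by a polylogarithmic factor. One round is optimal in both cases. For linear costs, or a fixed privacy level, extra rounds save polynomial factors in large populations.

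The obstacle is that an agent does not know which features matter. Lying about any one of them therefore costs her very little in expected payment. If many agents lie about the same features, they create spurious models that look like the true one. The analyst could announce a shortlist, so that later agents have more at stake on it. But the shortlist is computed from private reports, and privacy limits how many suspects it can contain. Our lower bound combines these two effects in a fingerprinting argument.

## 2 Preliminaries

**Notations.** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $x_L$ for the restriction of $x$ to $L\subseteq[d]$, and $\mathrm{TV}$ for total variation distance. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log(nd)$ and treats the sparsity $k$ and resolution $\rho$ as constants. All functions are assumed measurable.

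### 2.1 Problem Setting

**Assumption 1.** Agent $i\in[n]$ holds a record $(x_i,y_i)$, where $x_i$ is uniform on $\{\pm1\}^d$ and $y_i=\langle\theta^*,x_i\rangle+\zeta_i$ with $\zeta_i\sim N(0,1)$. The parameter $\theta^*$ is drawn from a prior on
$$\Theta=\{\theta\in(\rho\mathbb Z)^d:\ 1\le\|\theta\|_0\le k,\ \|\theta\|_2\le1\}$$
that is invariant under permutations and sign changes of the coordinates. The variables $\theta^*,x_i,\zeta_i$ are independent.

An *orbit* is the set of signed permutations of one vector in $\Theta$. We write $P_\theta$ for the law of a record when $\theta^*=\theta$.

An *$R$-round mechanism* assigns each agent to at most one round. An agent in round $r$ sees the history $h=(o_1,\dots,o_{r-1})$ and sends the analyst one confidential report, in a format of the analyst's choice. The analyst then makes a public announcement $o_r$. The last announcement contains an estimate $\hat\theta$. Finally, agent $i$ receives a payment $\pi_i\in[0,\bar\pi_i]$, which may depend on all reports. The analyst sees nothing but the reports.

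### 2.2 Differential Privacy

Two laws are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times the probability that the other gives it, plus $\delta$. We assume $\varepsilon\le1$ throughout.

**Definition 1 (Joint differential privacy [8]).** A mechanism is $(\varepsilon,\delta)$-JDP if the following holds for each $i$. Fix rules mapping histories to reports for the other agents. Then any two rules for agent $i$ give $(\varepsilon,\delta)$-close laws of $(o_1,\dots,o_R,\pi_{-i})$.

### 2.3 Utility of Agents

**Assumption 2.** If agent $i$ sends report $a$ at history $h$, her utility is $\pi_i-f_i(x_i,y_i,h,a)$. Her private cost function $f_i$ is an arbitrary function with values in $[0,\kappa]$.

Assuming only an upper bound on costs follows [1, 2, 5]. In [1] the bound is $c_i(1+\delta)\varepsilon^3$, and the analysis allows any misreport to save any part of it. The coefficients $c_i$ have exponential tails there, so with high probability that model corresponds to $\kappa=\widetilde O(\varepsilon^3)$.

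The agents believe that the cost functions are drawn from laws $\mathcal C_1,\dots,\mathcal C_n$, independently of each other, of $\theta^*$ and of the records. The next assumption is used only for our own mechanism, and only when $R\ge2$.

**Assumption 3.** Each $\mathcal C_i$ is invariant under permuting the feature labels simultaneously in $x$, $h$ and $a$.

Thus agents do not know which features others find sensitive. The actual cost functions may still be asymmetric and coordinated.

### 2.4 Truthful Mechanism Properties

Given the strategies, let $p_h$ be the public posterior of $\theta^*$ at history $h$. Let $V_{i,h}(a,\theta)\in[0,\bar\pi_i]$ be agent $i$'s expected payment for report $a$, given $h$ and $\theta^*=\theta$. These come from Bayes' rule where it applies and may be arbitrary elsewhere. They do not depend on her own record or cost function. Her posterior is
$$q_{h,x,y}(\theta)\propto p_h(\theta)\,\varphi(y-\langle\theta,x\rangle).$$

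**Definition 2 (Equilibrium).** The strategies form an equilibrium if, for every agent, cost function, record and history, the report sent maximizes
$$\sum_\theta q_{h,x,y}(\theta)V_{i,h}(a,\theta)-f_i(x,y,h,a).$$

**Definition 3 (Accuracy).** An equilibrium is accurate if, for every fixed profile $(f_1,\dots,f_n)$,
$$\mathbb P\big(\|\hat\theta-\theta^*\|_2^2<\tfrac12\|\theta^*\|_2^2\big)\ge\tfrac13 .$$
The probability is over $\theta^*$, the records and all coins.

As in [1, 2], the guarantee must hold for all cost functions that obey the bound. A mechanism is *individually rational* if every participant has non-negative utility. Its *budget* is $\mathcal B=\sum_i\bar\pi_i$. This is also the quantity through which [1, 2] bound their spending.

## 3 Main Results

Fix a failure probability $\beta\in(0,\frac12]$ and $\delta\in(0,\frac12]$. For a large absolute constant $C_0$, put
$$\Gamma=\frac{C_0\,kR\log(d/\delta)}{\rho\beta}.$$
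For the mechanism we assume $d\ge4k$ and $n\varepsilon\ge\Gamma^6$.

### 3.1 Multi-Round Private Estimator

The estimator keeps nested lists $[d]=L_0\supseteq L_1\supseteq\cdots\supseteq L_{R-1}$ of sizes $d_r$. An agent in round $r$ is asked for $\operatorname{sgn}(y_i)x_{ij}$ for every $j\in L_{r-1}$. Truthful answers have mean
$$\mu(\theta)=\mathbb E_\theta[\operatorname{sgn}(y)x],$$
which has the same support as $\theta$ and determines it.

Each round keeps the coordinates whose reported mean is large, and hides them among random padding. The padding matters because an agent who could read the support from the list would lose nothing by lying about the other coordinates.

To choose the sizes, note that a payment of order $A\kappa$ confines an agent's lies to about a $1/A$ fraction of the list. Shrinking the list from $d_{r-1}$ to $d_r$ thus needs $A\approx d_{r-1}/d_r$. Announcing $d_r$ coordinates privately needs about $\sqrt{d_r}/\varepsilon$ agents. So round $r$ costs about $\frac\kappa\varepsilon d_{r-1}/\sqrt{d_r}$, and we equalize these costs. Set
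$$e_r=d^{\gamma_R(2-2^{r+1-R})},\qquad D=\lfloor(n\varepsilon/\Gamma^5)^2\rfloor .$$
Then $e_0=d$, $e_R=1$ and $e_{r-1}/\sqrt{e_r}=d^{\gamma_R}$. We take $d_0=d$, $d_R=1$, and
$$d_r=\min\{D,\max\{4k,\lceil e_r\rceil\}\}\quad(0<r<R),\qquad n_r=\lceil\Gamma^4\sqrt{d_r}/\varepsilon\rceil\quad(1\le r\le R).$$

### 3.2 Payment Rule

We use peer prediction [7], and score every report against the final estimate. An agent in round $r$ who reported $a_i$ receives
$$\pi_i=\kappa+\alpha_r\big(\sqrt k+\langle a_i,\hat\theta_{L_{r-1}}\rangle\big),\qquad \alpha_r=\kappa\,\Gamma^{16}\,\frac{d_{r-1}}{d_r}.\tag{1}$$
This rule does not require the analyst to know the prior.

**Algorithm 1 (Private sparse regression without verification).** Set $L_0=[d]$. Perform steps 1–4 for $r=1,\dots,R$, and then step 5.

1. Collect reports $a_i\in\{\pm1\}^{L_{r-1}}$ from $n_r$ new agents. Let $v$ be their mean. Let $t$ be the $(k+d_r+1)$-th largest of the $|v_j|$, or $0$ if there are too few coordinates.
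2. Add independent $N(0,\Gamma^{-4})$ noise to $t$ and to each $v_j$, obtaining $\tilde t$ and $\tilde v$.
3. If $\tilde t\le\rho/60$, let $F_r=\{j:|\tilde v_j|>\rho/12\}$. Otherwise let $F_r=\emptyset$.
4. If $r<R$, reset $F_r$ to $\emptyset$ if $|F_r|>d_r$, and announce a uniformly random set $L_r$ of size $d_r$ with $F_r\subseteq L_r\subseteq L_{r-1}$.
5. Among the $\theta\in\Theta$ with support $F_R$, announce a minimizer $\hat\theta$ of $\|(\mu(\theta)-\tilde v)_{F_R}\|_\infty$. Break ties at random, and announce $0$ if there is no such $\theta$. Pay according to (1).

## 4 Theoretical Results

Call $y$ *typical* if $1/\Gamma\le|y|\le2\sqrt{\log(2\Gamma)}$. The density of $y$ is at most $\varphi(0)$, and $y$ is sub-Gaussian with variance proxy $2$. Hence $y$ is typical with probability at least $1-2/\Gamma$.

A strategy in round $r$ is *nearly truthful* if, whenever $y$ is typical, the report differs from $\operatorname{sgn}(y)x_{L_{r-1}}$ in at most $\Gamma^{-11}d_r$ coordinates. In the last round this means that an agent with a typical response tells no lies at all. The proofs are in Appendix E.

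### 4.1 Accuracy and Privacy Analysis

**Theorem 1 (Privacy).** Algorithm 1 is $(\varepsilon,\delta)$-JDP.

**Theorem 2 (Accuracy).** Under every profile of nearly truthful strategies, $\hat\theta=\theta^*$ with probability at least $1-\beta$.

*Remark 1.* Coordinated lies are the main difficulty. Early agents might use their spare coordinates to signal the support through the list, and later agents could then erase it with $k$ lies each. We show that the noise in step 2 blocks this signal.

### 4.2 Analysis of the Incentive Properties

**Theorem 3 (Truthfulness).** Suppose that $R=1$ or that Assumption 3 holds. Then Algorithm 1 has an equilibrium in which every agent is nearly truthful, whatever her cost function.

**Theorem 4 (Individual rationality and budget).** Algorithm 1 uses at most $n$ agents and is individually rational for every outcome. Its budget satisfies
$$\mathcal B\le\Gamma^{26}\,\frac\kappa\varepsilon\Big(\frac d{n\varepsilon}+d^{\gamma_R}\Big).$$

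*Remark 2.* If the features are verified, take $R=1$ and allow only the reports $\pm x_i$. A lie then changes all $d$ coordinates. By (5) below, $\alpha_1=\kappa\Gamma^6$ deters it, and the same proofs give a budget of at most $\Gamma^{11}\kappa/\varepsilon$.

### 4.3 Lower Bound

**Theorem 5 (Lower bound).** For each $k$ there is $c>0$ with the following property. Let the prior be uniform on any one orbit, and let $d\ge1/c$, $\ell=\log(nd/\varepsilon)$ and $\delta\le c/(n\ell^2)$. Suppose an $R$-round $(\varepsilon,\delta)$-JDP mechanism has an accurate equilibrium for some beliefs $\mathcal C_1,\dots,\mathcal C_n$. Then
$$\mathcal B\ge\frac c{\ell^2}\cdot\frac\kappa\varepsilon\Big(\frac d{n\varepsilon}+d^{\gamma_R}\Big).$$

*Remark 3.* The constant does not depend on $R$, so the bound covers even the case in which agents are approached one at a time.

*Remark 4.* The proof gives the agents a common list of spurious models, which we call phantoms. Each phantom has a level, and the lower its level, the more agents disguise their records to fit it. The true model behaves exactly like a phantom of level zero. Fingerprinting shows that private announcements cannot separate level zero from the many nearby levels.

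### 4.4 Formal Statement of Main Result

**Corollary 6.** Fix $k$ and $\rho$, let the prior be uniform on one orbit, and let $\delta=(nd)^{-2}$ with $d$ large. The lower bounds below hold for all beliefs. The upper bounds hold for all beliefs when one round is used, and under Assumption 3 otherwise.

1. If $n\varepsilon$ exceeds a suitable power of $\log(nd)$, the least budget of an $R$-round $(\varepsilon,\delta)$-JDP mechanism with an accurate equilibrium is $\widetilde\Theta\big(\frac\kappa\varepsilon(\frac d{n\varepsilon}+d^{\gamma_R})\big)$.
2. Suppose that $\kappa=\varepsilon^p$ for a fixed $p\ge2$, that the analyst chooses $\varepsilon$, and that $n$ exceeds a suitable power of $\log(nd)$. The least budget is $\widetilde\Theta(d/n^{p-1})$ for every $R$, and one round attains it.
3. In the setting of part 2 with $p=1$, the least budget is $\widetilde\Theta(d/n+d^{\gamma_R})$.

## 5 Conclusions

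When features are verified, sparsity makes the cost of private regression polylogarithmic in the dimension. When they are not, the cost is polynomial. The one-round constraint can be removed, and at a fixed privacy level in a large population, $O(\log\log d)$ rounds reduce the dependence from $d$ to $\sqrt d$. Further rounds cannot reduce it more.

## References

[1] L. Zhu, A. Manseur, M. Ding, J. Liu, J. Xu, D. Wang. Truthful high dimensional sparse linear regression. NeurIPS 2024.

[2] R. Cummings, S. Ioannidis, K. Ligett. Truthful linear regression. COLT 2015.

[3] Y. Qiu, J. Liu, D. Wang. Truthful generalized linear models. arXiv:2209.07815.

[4] A. Ghosh, K. Ligett, A. Roth, G. Schoenebeck. Buying private data without verification. EC 2014.

[5] K. Nissim, C. Orlandi, R. Smorodinsky. Privacy-aware mechanism design. EC 2012.

[6] Y. Chen, S. Chong, I. Kash, T. Moran, S. Vadhan. Truthful mechanisms for agents that value privacy. EC 2013.

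[7] N. Miller, P. Resnick, R. Zeckhauser. Eliciting informative feedback: the peer-prediction method. Management Science, 2005.

[8] M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: incentives and privacy. ITCS 2014.

[9] J. Hartline, Y. Li, L. Shan, Y. Wu. Optimization of scoring rules. arXiv:2007.02905.

[10] J. N. Kaur et al. Strategic feature selection. arXiv:2606.18867.

[11] Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe, Y. Chen. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976.

[12] T. T. Cai, Y. Wang, L. Zhang. The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. Annals of Statistics, 2021.

[13] Y. Zhang, J. Tuo, M. Ding, Y. Ma, D. Wang. On the limits of sparse linear model with shuffled differential privacy. arXiv:2610.32822.

[14] A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.

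[15] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[16] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.

[17] T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.

[18] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.

[19] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, H. Zhang. Locally private hypothesis selection. COLT 2020.

[20] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.

[21] C. Dwork, A. Roth. The Algorithmic Foundations of Differential Privacy. 2014.

[22] I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proc. AMS, 1952.

## A Related Work

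Ghosh et al. [4] introduced private peer prediction, and [1, 2, 3] developed it for regression with verified features. Those papers prove upper bounds for one-round mechanisms. The quadratic cost bound comes from [6]. Hartline et al. [9] show that scoring coordinates separately can be far from optimal when payments are bounded, which is one reason our lower bound has to cover general payment rules. Manipulable features are studied in [10], and strategyproof regression in [11]. Neither concerns the budget for buying private data.

With honest data and a trusted curator, private sparse regression depends only logarithmically on $d$ [12]. Polynomial dependence is known under weaker trust, such as the non-interactive shuffle model [13, 14]. Our curator is fully trusted, and the dependence comes from incentives.

We borrow several tools. Lemma 13 adapts fingerprinting [15], in the forms developed for selection [16] and for likelihood scores [17]. Lemma 10 uses the hybrid argument of Cheu and Ullman [14]. Step 3 of Algorithm 1 is a propose-test-release step [18]. Trade-offs between rounds and cost appear in locally private selection [19], and the exponent $\gamma_R$ arises in batched bandits [20].

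## B Limitation

The lower bound uses costs that depend on the report, and requires accuracy for every cost profile. It does not cover costs that depend only on the public outcome, as in [4, 6]. Nor does it cover accuracy on average under a correct prior on the costs. Agents speak once, and announcements are public. If only the sum of the payments is capped, Theorem 5 applies with the loss of a factor $n$.

The upper bound is proved for independent binary features and coefficients on a grid. We do not know whether Assumption 3 can be dropped for $R\ge2$. We do not claim that the equilibrium is unique, and we have not optimized the powers of $\Gamma$.

## C Supporting Lemmas

We use two standard results.

- **Gaussian mechanism [21, Theorem A.1].** Let $\varepsilon<1$. Adding $N(0,\sigma^2I)$ to two vectors at Euclidean distance at most $\Delta$ gives $(\varepsilon,\delta)$-close laws if $\sigma>\Delta\sqrt{2\log(1.25/\delta)}/\varepsilon$.
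- **Existence of equilibrium [22].** Suppose finitely many players have nonempty compact convex strategy sets in locally convex Hausdorff spaces. If each payoff is continuous, and affine in the player's own strategy, a Nash equilibrium exists.

### C.1 Lemmas on the model

**Lemma 7.**

(a) For $\theta\in\Theta$, we have $\mu_j(\theta)=0$ off the support of $\theta$ and $|\mu_j(\theta)|\ge\rho/6$ on it. Distinct $\theta,\theta'\in\Theta$ satisfy $\|\mu(\theta)-\mu(\theta')\|_\infty\ge\rho/6$.

(b) Let $\theta\in\Theta$ be random, supported in $L$, with a law invariant under signed permutations of $L$. For every $(x,y)$ we have $\mathbb E\varphi(y-\langle\theta,x\rangle)\ge e^{-1/2}\varphi(y)$. The posterior mean of $\theta_L$ given $(x,y)$ is $\psi(y)x_L/|L|$, where
$$\operatorname{sgn}(y)\psi(y)\ge e^{-3/2}\rho^2|y|e^{-y^2/2}.$$

All members of one orbit give $y$ the same density $p$. For a fixed orbit, let $P_0$ be the law under which $x$ is uniform and $y\sim p$ is independent of $x$. Put
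$$W_\theta(x,y)=\frac{dP_\theta}{dP_0}=\frac{\varphi(y-\langle\theta,x\rangle)}{p(y)},\qquad \omega(y)=e^{2\sqrt k|y|+k/2}.$$

**Lemma 8.**

(a) For fixed $y$, any two values of $\varphi(y-\langle\theta,x\rangle)$ with $\theta\in\Theta$ and $x\in\{\pm1\}^d$ differ by a factor of at most $\omega(y)$. Hence $1/\omega\le W_\theta\le\omega$. Also, $\mathbb E\,\omega(y)^2$ is bounded in terms of $k$.

(b) We have $\mathbb E_0(W_\theta-1)^2\le\sqrt k$. If $\theta$ and $\theta'$ have disjoint supports, then $W_\theta-1$ and $W_{\theta'}-1$ are orthogonal in $L^2(P_0)$.

### C.2 Lemmas for the upper bound

Put $\nu=e^{-\Gamma}$. Fix an orbit, a history before round $r$, and nearly truthful strategies for that round. Define the set of frequently misreported coordinates by
$$G_r=\Big\{j\in L_{r-1}:\ \frac1{n_r}\sum_iP_0\big(y_i\text{ typical},\ a_{ij}\ne\operatorname{sgn}(y_i)x_{ij}\big)>\Gamma^{-3}\Big\}.$$
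Given the history, this set depends on $\theta^*$ only through its orbit.

**Lemma 9.** We have $|G_r|\le\Gamma^{-8}d_r$. Suppose the support $S$ of $\theta^*$ lies in $L_{r-1}\setminus G_r$. Then, on an event of probability at least $1-\nu$,
$$F_r=S\cup\{j\in G_r:|\tilde v_j|>\rho/12\},\tag{2}$$
and $\hat\theta=\theta^*$ if $r=R$. On this event, both conclusions remain true if any one report is changed.

**Lemma 10.** Let $\theta$ be uniform among the members of an orbit that are supported in a set $U$, where $|U|\ge2k$. Each of $N$ agents applies a fixed, independently randomized map from her record to $[-1,1]^m$. Let $Y$ be the mean of the outputs plus $N(0,\sigma^2I)$ noise, where $N\sigma\ge\sqrt m$. Then
$$\mathbb E_\theta\,\mathrm{TV}\big(\mathrm{Law}_{P_\theta}(Y),\mathrm{Law}_{P_0}(Y)\big)\le\frac{k^{3/4}}\sigma\sqrt{\frac m{|U|}}.$$

Call a strategy *symmetric* if, after averaging over $f_i\sim\mathcal C_i$, it commutes with permutations of the features for almost every $y$.

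**Lemma 11.** Suppose the other agents are nearly truthful, and also symmetric if $R\ge2$. Then every history before agent $i$'s round has positive probability. For every cost function, every best response of agent $i$ is nearly truthful.

### C.3 Lemmas for the lower bound

Fix a mechanism and an accurate equilibrium as in Theorem 5. In the lower bound, $C$, $c$ and implicit constants depend only on $k$. Put
$$A_i=\bar\pi_i/\kappa,\qquad A=\sum_iA_i,\qquad I=\{i:A_i\ge1\}.$$
Then $|I|\le\min(n,A)$. We may assume $A\le2d/\varepsilon^2$, since otherwise the theorem holds.

Let $a^\circ_{i,h}(x,y)$ be a report whose expected payment under $q_{h,x,y}$ is within $\kappa/4$ of the supremum. It can be chosen from a finite net of the payment vectors $V_{i,h}(a,\cdot)$, because $\Theta$ is finite.

**Phantoms.** Let $M=\lfloor d/(20k^2)\rfloor$ and $K=160\log(40M)$. Draw $\theta_1,\dots,\theta_M$ independently from the prior, conditioned on having disjoint supports $S_1,\dots,S_M$. Draw independent *levels* $u_m$ uniformly from $[0,M]$. The *weight* of phantom $m$ at history $h$ is
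$$w_h(m)=p_h\{\theta:\operatorname{supp}(\theta)\cap S_m\ne\emptyset\}.$$
A support meets at most $k$ of the $S_m$, so $\sum_mw_h(m)\le k$.

A *retirement rule* decides before each round, from $(h,\theta_m)$ alone, whether to retire phantom $m$ permanently. A phantom is *matched* if $\|\hat\theta-\theta_m\|_2^2<\frac12\|\theta_m\|_2^2$. The phantoms are orthogonal and have equal norms, so at most one is matched. A phantom is *marked* if it is matched or ever retired.

**Disguised reports.** Agents outside $I$ send a fixed report. An agent $i\in I$ at history $h$ sets
$$\lambda_{im}=KA_iw_h(m),\qquad b_{im}=\big(1-u_m\lambda_{im}\omega(y_i)\big)_+$$
for each unretired phantom, and $\lambda_{im}=b_{im}=0$ for each retired one. Independently for each $m$, with probability $b_{im}$, she redraws her features on $S_m$ from $P_{\theta_m}(x_{S_m}\mid y_i)$. Calling the result $x_i'$, she sends $a^\circ_{i,h}(x_i',y_i)$. She makes these random choices using uniform variables drawn in advance, which we call her coins.

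In the *null experiment*, the records are drawn from $P_0$ and the agents send disguised reports.

**Lemma 12.** For every retirement rule, the null experiment satisfies
$$\mathbb P(\text{phantom }1\text{ is marked}\mid u_1=0)\ge\tfrac14 .$$

**Lemma 13.** Let $H\subseteq[M]$ be a set whose membership indicator at $m$ is one fixed function of $(o_1,\dots,o_r,\theta_m)$. Suppose $|H|\le s$ always. For $0<T\le M$, the null experiment satisfies
$$\mathbb P(1\in H\mid u_1=0)\le\frac sT+C\varepsilon\sum_i\mathbb E\sqrt{J_i}+Cn\delta\ell,$$
where the sum is over the agents of $I$ in the first $r$ rounds, and
$$J_i=\sum_m\lambda_{im}^2\,\mathbf 1[u_m<T,\ u_m\lambda_{im}<1].$$

## D Proofs of Supporting Lemmas

**Proof of Lemma 7.** For uniform $x$ we have $\mathbb E[\langle z,x\rangle^2\langle\theta,x\rangle^2]\le3\|z\|_2^2\|\theta\|_2^2$. Apply Jensen's inequality under the law weighted by $\langle z,x\rangle^2$. For $\|\theta\|_2\le1$ this gives
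$$\mathbb E\big[\langle z,x\rangle^2e^{-\langle\theta,x\rangle^2/2}\big]\ge e^{-3/2}\|z\|_2^2.\tag{3}$$

(a) We have $\mu(\theta)=\mathbb E[x(2\Phi(\langle\theta,x\rangle)-1)]$, which vanishes off the support. Its Jacobian is $2\mathbb E[\varphi(\langle\theta,x\rangle)xx^T]$. By (3), this is at least $\sqrt{2/\pi}\,e^{-3/2}I\succeq I/6$ on the unit ball. Hence
$$\langle\mu(\theta)-\mu(\theta'),\theta-\theta'\rangle\ge\|\theta-\theta'\|_2^2/6 .$$
Taking $\theta'$ to be $\theta$ with coordinate $j$ set to zero gives $|\mu_j(\theta)|\ge|\theta_j|/6$. For grid vectors, $\|\theta-\theta'\|_2^2\ge\rho\|\theta-\theta'\|_1$, so Hölder's inequality gives the separation.

(b) The vector $(\theta_jx_j)_j$ has the same law as $\theta$. Thus, given the magnitudes of the coordinates, $X=\langle\theta,x\rangle$ is a Rademacher sum with variance in $[\rho^2,1]$. By symmetry,
$$\mathbb E\varphi(y-X)/\varphi(y)=\mathbb E[\cosh(yX)e^{-X^2/2}]\in[e^{-1/2},e^{y^2/2}].$$
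By exchangeability, each $\theta_jx_j$ with $j\in L$ has posterior mean $\psi(y)/|L|$, where
$$\psi(y)=\frac{\mathbb E[X\sinh(yX)e^{-X^2/2}]}{\mathbb E[\cosh(yX)e^{-X^2/2}]}.$$
This function is odd. For $y>0$ we have $X\sinh(yX)\ge yX^2$, and (3) finishes the proof. ∎

**Proof of Lemma 8.** Part (a) follows from $|\langle\theta,x\rangle|\le\sqrt k$ and the sub-Gaussian tail of $y$. For (b), $p(y)$ is the average of $\varphi(y-\langle\theta,x\rangle)$ over $x$, so
$$\mathbb E_0W_\theta^2\le\int\max_{|z|\le\sqrt k}\varphi(y-z)\,dy=1+2\sqrt k\,\varphi(0)\le1+\sqrt k .$$
Given $y$, the variable $W_\theta-1$ is centered and depends only on the features in the support of $\theta$. This gives orthogonality. ∎

**Proof of Lemma 9.** An agent with a typical response tells at most $\Gamma^{-11}d_r$ lies. Summing over $j$ gives $\Gamma^{-3}|G_r|\le\Gamma^{-11}d_r$.

Let $j\notin G_r$. By Cauchy–Schwarz and Lemma 8(b), the average probability of a lie at $j$ under $P_{\theta^*}$ is at most
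$$2/\Gamma+\sqrt{(1+\sqrt k)\Gamma^{-3}}\le 2.5/\Gamma .$$
So $|\mathbb Ev_j-\mu_j(\theta^*)|\le5/\Gamma$.

Consider the event that every $v_j$ is within $1/\Gamma$ of its mean and every noise variable has absolute value at most $1/\Gamma$. By Hoeffding's inequality and the Gaussian tail bound, it fails with probability at most $(4d+2)e^{-\Gamma^2/2}\le\nu$.

Changing one report moves each $v_j$ by at most $2/n_r\le1/\Gamma$. On the event, even after such a change, $v_j$ and $\tilde v_j$ are within $8/\Gamma\le\rho/100$ of $\mu_j(\theta^*)$ for all $j\notin G_r$. Since $|S\cup G_r|\le k+d_r$, we get $\tilde t\le9/\Gamma\le\rho/60$. Lemma 7(a) now gives (2). For $r<R$, the set in (2) has at most $d_r$ elements, so it is not reset. For $r=R$, the set $G_R$ is empty, and the separation in Lemma 7(a) gives $\hat\theta=\theta^*$. ∎

**Proof of Lemma 10.** Switch the agents from $P_0$ to $P_\theta$ one at a time. Let $z$ be the output of the switched agent divided by $N\sigma$. Then $\|z\|_2\le\eta:=\sqrt m/(N\sigma)\le1$.

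For fixed $\theta$, adding the other agents' independent outputs cannot increase total variation. So this switch contributes at most the distance between the laws of $z+Z$ under $P_\theta$ and $P_0$, where $Z\sim N(0,I)$. That distance is
$$\tfrac12\mathbb E_Z\big|\mathbb E_0[(W_\theta-1)\chi_Z]\big|,\qquad \chi_Z=e^{\langle Z,z\rangle-\|z\|_2^2/2}-1 .$$
Also $\mathbb E_Z\mathbb E_0\chi_Z^2\le e^{\eta^2}-1\le2\eta^2$.

We can generate $\theta$ by choosing a random family of $\lfloor|U|/k\rfloor\ge|U|/(2k)$ orbit members with disjoint supports in $U$, and then picking one of them. Lemma 8(b) and Bessel's inequality give
$$\mathbb E_\theta\big(\mathbb E_0[(W_\theta-1)\chi_Z]\big)^2\le\frac{2k^{3/2}}{|U|}\,\mathbb E_0\chi_Z^2 .$$
By Cauchy–Schwarz, each switch contributes at most $\eta k^{3/4}/\sqrt{|U|}$ on average. Sum over the $N$ switches. ∎

**Proof of Lemma 11.** Let agent $i$ be in round $r$. Average the others' strategies over their cost laws, and replace agent $i$ by a truthful stand-in with an independent record.

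In this run, the set $G_{r'}$ is empty in every round $r'$. For $R=1$ this holds because $|G_1|<1$. For $R\ge2$, the set $G_{r'}$ is a proper subset of $L_{r'-1}$ that is invariant under all permutations of $L_{r'-1}$.

Let $\mathcal E$ be the event that the event of Lemma 9 holds in every round. It has probability at least $1-R\nu$. On $\mathcal E$, every $F_{r'}$ equals $S$ and $\hat\theta=\theta^*$. This remains true when the stand-in's report is replaced by any report of agent $i$.

Compare this run with an ideal run in which $F_{r'}=S$ always and $\mathcal E$ is declared to hold. The two laws of $(\theta^*,h,\mathbf 1_{\mathcal E})$ are within total variation $R\nu$. For $R\ge2$, both laws are permutation invariant, and permutations act transitively on nested lists of the prescribed sizes. Hence $h$ is uniform in both runs, and the conditional distance given $h$ is the same for all $h$. It is therefore at most $R\nu$ *for every* $h$. For $R=1$ there is only one history.

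In the ideal run, given $h$, the parameter satisfies the hypothesis of Lemma 7(b) with $L=L_{r-1}$. Now condition on agent $i$'s record $(x,y)$, with $y$ typical. This reweights both laws by a function bounded by $\varphi(0)$ whose ideal mean is at least $e^{-1/2}\varphi(y)$. The distance becomes at most
$$2R\nu\,e^{(1+y^2)/2}\le\Gamma^3\nu .$$
Since $\|\hat\theta\|_1\le\sqrt k$, every report $a$ satisfies
$$\Big|\mathbb E[\langle a,\hat\theta_L\rangle\mid h,x,y]-\frac{\psi(y)}{d_{r-1}}\langle a,x_L\rangle\Big|\le\Gamma^4\nu.\tag{4}$$
For typical $y$, Lemma 7(b) gives $\operatorname{sgn}(y)\psi(y)\ge\Gamma^{-5}$. Compared with the truth, a report with $N$ lies therefore loses at least
$$\alpha_r\Big(\frac{2N}{\Gamma^5d_{r-1}}-2\Gamma^4\nu\Big)\tag{5}$$
in expected payment. As $2\Gamma^{20}d\nu\le1$, this is at least $\kappa(2N\Gamma^{11}/d_r-1)$. A best response loses at most $\kappa$, so $N\le\Gamma^{-11}d_r$. ∎

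**Proof of Lemma 12.** Define the *real experiment* as follows. Draw phantoms $2,\dots,M$, their levels and the agents' coins. Independently draw $\theta^*$ and records from $P_{\theta^*}$. The agents send disguised reports using phantoms $2,\dots,M$.

*The levels are rarely small.* With probability at least $39/40$, all levels are at least $1/40$. The sum of $1/u_m$ over levels that large has expectation at most $\log(40M)$. By Markov's inequality, with probability at least $19/20$,
$$\sum_{m\ge2}1/u_m\le K/4.\tag{6}$$

*Disguising is a best response.* Fix the phantoms, levels and coins, and suppose that (6) holds. Agent $i$'s disguised report is now a function $a_i(x,y,h)$. Give her the cost function
$$f_i(x,y,h,a)=\kappa\,\mathbf 1[a\ne a_i(x,y,h)].$$
We claim that $a_i(x,y,h)$ is her unique best response. This is clear for $i\notin I$, since then $\bar\pi_i<\kappa$.

For $i\in I$, let $E$ be the set of parameters whose support meets a block that she redraws. A redrawn block has $u_mKA_iw_h(m)\omega(y)<1$. So (6) gives $\omega(y)p_h(E)\le1/(4A_i)$. By Lemma 8(a), both $q_{h,x,y}$ and $q_{h,x',y}$ give $E$ probability at most $1/(4A_i)$. Outside $E$ they are proportional, so their total variation distance is at most $1/(4A_i)$. The disguised report therefore loses at most
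$$\frac{2\bar\pi_i}{4A_i}+\frac\kappa4<\kappa$$
in expected payment against any other report. This proves the claim.

Definition 3 applies to each of these cost profiles. So the real experiment has $\|\hat\theta-\theta^*\|_2^2<\frac12\|\theta^*\|_2^2$ with probability at least $19/60$.

*The true model is a phantom of level zero.* The support of $\theta^*$ meets a phantom with probability at most $k^2M/d\le1/20$. Condition on the opposite event, and put $\theta_1=\theta^*$. Then $(\theta_1,\dots,\theta_M)$ has the same law as in the null experiment.

In the null experiment with $u_1=0$, every agent of $I$ redraws block $S_1$ from $P_{\theta_1}(\cdot\mid y_i)$ until phantom 1 is retired. In the real experiment that block already has this law. The disguised records and announcements of the two experiments therefore have the same law until phantom 1 is retired. In particular, it is marked with the same probability in both. This probability is at least $19/60-1/20>1/4$. ∎

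**Proof of Lemma 13.** *Scores.* Condition on the phantoms, the levels, $y_i$ and the history seen by agent $i$. The blocks of $x_i'$ are independent. Block $m$ has density $1-b_{im}+b_{im}W_{\theta_m}$ with respect to the uniform law. Put
$$\xi_{im}=\frac{\partial}{\partial u_m}\log\big(1-b_{im}+b_{im}W_{\theta_m}(x_i',y_i)\big).$$
Under this conditioning, the $\xi_{im}$ are centered and independent across $m$. Lemma 8(a) gives $|W-1|/(1-b+bW)\le\omega$ for $b\in[0,1]$. Hence
$$|\xi_{im}|\le\omega(y_i)^2\lambda_{im}\mathbf 1[u_m\lambda_{im}<1].\tag{7}$$

*An identity.* Let $g(u)=\mathbb P(1\in H\mid u_1=u)$. Retirement does not depend on the levels given the history. So the likelihood of the first $r$ rounds depends on $u_1$ only through the densities of block 1. By (7), its logarithm is Lipschitz in $u_1$ with constant $\sum_iKA_i\omega(y_i)^2$, which is integrable. Thus $g$ is Lipschitz, and almost everywhere
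$$g'(u)=\sum_i\mathbb E\big[\mathbf 1[1\in H]\,\xi_{i1}\mid u_1=u\big].$$
The phantoms are exchangeable and each level has density $1/M$. So $\int_0^Mg=\mathbb E|H|\le s$. Integration by parts gives
$$g(0)=\frac1T\int_0^Tg(u)\,du-\int_0^T\Big(1-\frac uT\Big)g'(u)\,du\le\frac sT-\sum_i\mathbb EZ_i,\tag{8}$$
where
$$Z_i=\sum_m(1-u_m/T)_+\,\mathbf 1[m\in H]\,\xi_{im}.$$

*Privacy.* Fix all records, phantoms, levels and agents' coins. Each agent now follows a fixed rule, and $Z_i$ is a function of the announcements. By (7), this function is bounded in absolute value by
$$z_i=\omega(y_i)^2\sum_m\min(KA,1/u_m).$$
Let $Z_i'$ be the same function, evaluated on the announcements of a second run in which agent $i$ sends a fixed report. Integrate the inequalities of Definition 1 over the level sets of the positive and negative parts of the function. Then average over what was fixed. Since $e^\varepsilon-1\le2\varepsilon$, we get
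$$|\mathbb EZ_i-\mathbb EZ_i'|\le2\varepsilon\,\mathbb E|Z_i'|+2\delta\,\mathbb Ez_i.\tag{9}$$

In the second run, agent $i$'s record and coins are independent of the announcements, phantoms and levels. Given these three and $y_i$, the variable $Z_i'$ is a sum of independent centered terms. So $\mathbb EZ_i'=0$, and (7) gives
$$\mathbb E|Z_i'|\le\mathbb E\,\omega(y_i)^2\cdot\mathbb E\sqrt{J_i}.$$
Here $J_i$ has the same law in both runs, because it is determined before agent $i$ speaks. Finally,
$$\mathbb Ez_i\le C\int_0^M\min(KA,1/u)\,du=O(\ell).$$
Substituting these bounds in (9), and then in (8), proves the lemma. ∎

## E Omitted Proofs

**Proof of Theorem 1.** An agent in round $r$ affects the announcements and the others' payments only through $(F_r,\tilde v_{F_r})$. Fix the history and the other reports of that round. Two reports of hers give pairs $(t,v)$ and $(t',v')$ that differ by at most $2/n_r\le1/\Gamma$ in each coordinate. Except with probability $\nu$, every noise variable is at most $1/\Gamma$ in absolute value.

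If $t>\rho/30$, both runs then have $F_r=\emptyset$.

Otherwise, let $L'$ index the $k+d_r$ largest $|v_j|$, or all coordinates if there are fewer. When the noise is that small, neither run selects a coordinate outside $L'$. So, up to total variation $\nu$ each, the two outputs are the same function of noisy versions of $(t,v_{L'})$ and $(t',v'_{L'})$. These vectors are at distance at most
$$2\sqrt{k+d_r+1}/n_r\le2\sqrt{3k}\,\varepsilon\Gamma^{-4}.$$
By the Gaussian mechanism, their noisy versions are $(\varepsilon/2,\delta/2)$-close. Since $(1+e)\nu\le\delta/2$, the theorem follows. ∎

**Proof of Theorem 2.** Fix the strategies and condition on the orbit of $\theta^*$. Let $S$ be the support of $\theta^*$. Define the following functions of the history:
$$U_0=[d],\qquad U_r=(U_{r-1}\cap L_r)\setminus G_r.$$
We compare the mechanism with a *reference process*, which does the following in round $r$.

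- It stops if $|U_{r-1}|<d_{r-1}/2$ or $S\cap G_r\ne\emptyset$.
- Otherwise it generates $\tilde v_{G_r}$ by giving the agents records from $P_0$, defines $F_r$ by (2), and pads as in step 4. In round $R$ it outputs $\theta^*$.

*The support stays hidden.* Fix a history before round $r$. The probability of reaching it without having stopped is zero if $S\not\subseteq U_{r-1}$. For all other members of the orbit this probability is the same. Indeed, the law of each earlier $\tilde v_{G_{r'}}$ does not involve $\theta^*$, and the padding probabilities depend only on set sizes. So, given this history and no earlier stop, $\theta^*$ is uniform among the orbit members supported in $U_{r-1}$.

*Stopping is rare.* Let $\phi_r=|L_r\setminus U_r|/d_r$, and set $\phi_r=0$ after a stop. An element of $L_{r-1}\setminus(U_{r-1}\cup G_r)$ can enter $L_r$ only as padding. This has probability at most $d_r/d_{r-1}$. Hence
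$$\mathbb E\phi_r\le\mathbb E\phi_{r-1}+\Gamma^{-8}.$$
By Markov's inequality, the first stopping condition is met in round $r$ with probability at most $2R\Gamma^{-8}$. If it is not met, uniformity shows that the second is met with probability at most $k|G_r|/|U_{r-1}|\le2k\Gamma^{-8}$.

*The two processes agree.* Couple them round by round until the reference process stops. By Lemma 9, their next announcements can be made equal except with probability $\nu$ plus the distance between the laws of $\tilde v_{G_r}$ under $P_{\theta^*}$ and $P_0$. The probability of a first disagreement in round $r$ is at most the expectation of this quantity under the reference process, on the event that it has not stopped.

Apply Lemma 10 with $U=U_{r-1}$, $m=|G_r|$, $N=n_r$ and $\sigma=\Gamma^{-2}$. Its hypotheses hold because $|U_{r-1}|\ge d_{r-1}/2\ge2k$ and $n_r\sigma\ge\sqrt{d_r}$. The probability is therefore at most $\nu+\sqrt2\,k^{3/4}\Gamma^{-2}$.

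Each round contributes at most $1/\Gamma$ in total. So $\mathbb P(\hat\theta\ne\theta^*)\le R/\Gamma\le\beta$. ∎

**Proof of Theorem 3.** There are finitely many feature vectors, histories and reports. A strategy of agent $i$ is thus a finite tuple of probabilities, each a function of $(f_i,y_i)$. Give these tuples the weak-* topology of $L^\infty(\mathcal C_i\otimes N(0,1))$. Let $\Sigma_i$ consist of the strategies that are nearly truthful almost everywhere, and symmetric if $R\ge2$. This set is convex and compact, and it contains truthful reporting.

Each ex ante utility is a polynomial in finitely many continuous linear functionals. These are the report probabilities and the expected costs, given $(\theta^*,h)$. The utility is therefore continuous, and it is affine in the agent's own strategy. So the game restricted to $\prod_i\Sigma_i$ has an equilibrium.

Fix this profile. By Lemma 11, every unrestricted best response of agent $i$ is nearly truthful. If $R\ge2$, her decision problem is permutation invariant by Assumption 3. Averaging a best response over all permutations then gives a symmetric best response. In either case $\Sigma_i$ contains an unrestricted best response, so her equilibrium strategy is optimal among all strategies.

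Every history has positive probability, so this strategy is optimal for almost every $(f_i,y_i)$ at every $(x_i,h)$. For all remaining cost functions and responses, let her send a maximizing report. This changes nobody's beliefs and gives an equilibrium in the sense of Definition 2. By Lemma 11, it is nearly truthful for every cost function. ∎

**Proof of Theorem 4.** Since $\|\hat\theta\|_1\le\sqrt k$, the payments satisfy $\kappa\le\pi_i\le3\sqrt k\,\alpha_r$. This gives individual rationality. The number of agents used is at most $2R\Gamma^4\sqrt D/\varepsilon\le n$, and
$$\mathcal B\le6\sqrt k\,\Gamma^{20}\,\frac\kappa\varepsilon\sum_{r=1}^R\frac{d_{r-1}}{\sqrt{d_r}}.$$
We always have $d_{r-1}\le4ke_{r-1}$. If $d_r\ge e_r$, the $r$-th term is thus at most $4kd^{\gamma_R}$. Otherwise $d_r=D$, and the term is at most $d/\sqrt D\le2\Gamma^5d/(n\varepsilon)$. Summing gives the bound. ∎

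**Proof of Theorem 5.** We apply Lemmas 12 and 13 with two retirement rules.

*Step 1: any number of rounds.* Let $h(i)$ be the history seen by agent $i$. Retire phantom $m$ before round $r$ if
$$\sum_{i\in I\text{ in rounds }1,\dots,r}A_i\,w_{h(i)}(m)>\frac{20kA}M .$$
This sum is known before round $r$. Its total over all $m$ never exceeds $kA$, so at most $M/20$ phantoms are ever retired. The rule also ensures that $\sum_i\lambda_{im}\le\Lambda:=20kKA/M$ for every $m$.

Apply Lemma 13 to the set of marked phantoms, with $r=R$, $s=M/20+1$ and $T=M$. We have
$$\mathbb E\sum_iJ_i\le\mathbb E\sum_m\Lambda\min(\Lambda,1/u_m)=\Lambda\int_0^M\min(\Lambda,1/u)\,du=O(A\ell^2/d).$$
Lemma 12 and Cauchy–Schwarz now give
$$\frac14\le\frac1{20}+\frac1M+C\varepsilon\ell\sqrt{\frac{|I|A}d}+Cn\delta\ell .$$
By the hypotheses on $d$ and $\delta$, it follows that $|I|A\ge cd/(\varepsilon\ell)^2$. Since $|I|\le\min(n,A)$,
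$$A\ge c\max\Big\{\frac d{n\varepsilon^2\ell^2},\ \frac{\sqrt d}{\varepsilon\ell}\Big\}.\tag{10}$$
We have $\gamma_R-\frac12\le2^{-R}$. So if $2^R\ge\log_2d$, then $d^{\gamma_R}\le2\sqrt d$, and (10) proves the theorem.

*Step 2: $R<\log_2\log_2d$.* Put
$$B=\Big(\frac M{20R}\Big)^{\gamma_R},\qquad s_r=B^{2-2^{r+1-R}}.$$
Then $M/(20R)=s_0\ge\dots\ge s_R=1$ and $s_{r-1}/\sqrt{s_r}=B$.

For $1\le r<R$, let $H_r$ be the set of phantoms whose weight exceeds $k/s_r$ after round $r$, and retire them before round $r+1$. Let $H_R$ be the set of matched phantoms. Then $|H_r|\le s_r$ for every $r$, and the marked phantoms form $\bigcup_rH_r$.

Initially every weight is at most $k^2/d\le k/s_0$. So every agent in the first $r$ rounds has $\lambda_{im}\le kKA_i/s_{r-1}$ for all $m$. Apply Lemma 13 to $H_r$ with $T=20Rs_r\le M$. The expected number of levels below $T$ is $T$, so
$$\mathbb E\sqrt{J_i}\le\frac{kKA_i\sqrt T}{s_{r-1}}=\frac{kKA_i\sqrt{20R}}B .$$
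Sum over $i$ and $r$, and use Lemma 12:
$$\frac14\le\frac1{20}+\frac{CR^{3/2}\varepsilon\ell A}B+CRn\delta\ell .$$
Here $R^{5/2}=O(\ell)$ and $B\ge cd^{\gamma_R}/R$. The last term is at most $1/20$ by the hypothesis on $\delta$. We conclude that $A\ge cd^{\gamma_R}/(\varepsilon\ell^2)$. Together with (10) and $\mathcal B=\kappa A$, this proves the theorem. ∎

**Proof of Corollary 6.** For part 1, the lower bound is Theorem 5. For the upper bound, apply Theorems 1–4 with $\beta=1/2$ and $\min(R,\lceil\log_2\log_2d\rceil)$ rounds. Limiting the rounds in this way changes $d^{\gamma_R}$ by at most a factor $2$, and it keeps $\Gamma$ polylogarithmic.

For parts 2 and 3, we first show that accuracy forces $\varepsilon\ge1/(10n)$. Otherwise, replace the agents' reports by constants one at a time. This changes the law of $(\theta^*,\hat\theta)$ by at most $n(2\varepsilon+\delta)\le1/4$ in total variation. An estimate independent of $\theta^*$ succeeds with probability at most $1/M$, since it matches at most one of $M$ phantoms. As $1/4+1/M<1/3$, the equilibrium is not accurate.

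For $p\ge2$, Theorem 5 now gives $\mathcal B=\widetilde\Omega(\varepsilon^{p-2}d/n)=\widetilde\Omega(d/n^{p-1})$. Algorithm 1 with $R=1$ and $\varepsilon=\Gamma^6/n$ attains this. For $p=1$, Theorem 5 gives $\widetilde\Omega(d/n+d^{\gamma_R})$, and part 1 with $\varepsilon=1$ attains it. ∎
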